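# Characterizations of the positive-part and order-preserving rules for estimating a mean matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Frobenius loss, an orthogonally equivariant estimator of a $p\times m$ normal mean matrix is never harmed when its coefficients on the sample singular vectors are made nonnegative, or nonnegative and decreasing. This paper asks which errors and losses share this property, for $2\le p\le m$. Under Frobenius loss, and among orthogonally invariant error densities with finite variance, exactly the spherical unimodal ones do. For matrix-variate $t$ errors with finite variance and a rank-one mean of growing size, each best equivariant coefficient after the first is negative with probability tending to $1/2$.

For normal errors, the positive-part rule is shown to improve every linear combination of rows and every linear combination of columns simultaneously. In the normal model, the quadratic losses allowing this rule are exactly the Kronecker sums, while those allowing the order-preserving rules are exactly the multiples of the Frobenius loss. An invariant convex loss of polynomial growth allows the positive-part rule in this model if and only if it is a function of the Frobenius norm.

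*AMS subject classifications:* primary 62C15; secondary 62H12; 62E10; 62C10

*Keywords:* Equivariance; Isotonic regression; Matrix quadratic loss; Maximum principle; Positive-part estimator; Singular value decomposition; Spherical symmetry

## 1. Introduction

Let $2\le p\le m$, and suppose that an unknown matrix $\Theta\in\mathbb R^{p\times m}$ is to be estimated from

$$X=\Theta+Z, \tag{1.1}$$

where the error $Z$ has a known density. The errors are called *normal* if the entries of $Z$ are independent $N(0,1)$ variables. Put $\langle A,B\rangle=\operatorname{tr}AB^t$ and $\|A\|^2=\langle A,A\rangle$. The Frobenius loss is $\|\delta-\Theta\|^2$. We write $e_{ik}$ for the matrix units, $\partial_{ik}$ for differentiation in the $(i,k)$ entry, and $[d]$ for the $p\times m$ diagonal matrix with diagonal $d\in\mathbb R^p$.

Let $X=ULV^t=\sum_{j=1}^p l_ju_jv_j^t$ be the singular value decomposition, with $l_1>\dots>l_p>0$, $U=(u_{ij})$ and $V=(v_{ij})$. The common sign of each pair $(u_j,v_j)$ is chosen at random. In these coordinates Lebesgue measure is proportional to

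$$J(l)\,dl\,dU\,dV,\qquad J(l)=\prod_j l_j^{m-p}\prod_{j<r}(l_j^2-l_r^2), \tag{1.2}$$

where $dU$ and $dV$ are the invariant probability measures. The words *invariant* and *equivariant* refer to the transformations $X\to PXQ$ with $P,Q$ orthogonal. Every equivariant estimator has the form

$$\delta=\sum_{j=1}^p\psi_j(L)\,u_jv_j^t; \tag{1.3}$$

see [12,16]. Examples are the Efron–Morris estimator $\delta^{EM}$ [7], with $\psi_j=l_j-(m-p-1)/l_j$, and Stein's estimator $\delta^{ST}$ [14], with $\psi_j=l_j-(m+p-2j-1)/l_j$.

Tsukuma [16] studied three rules for modifying $\psi=(\psi_1,\dots,\psi_p)$. The positive-part rule gives $\delta_+$ by replacing each $\psi_j$ with $\max(0,\psi_j)$. The two order-preserving rules first make $\psi$ decreasing, by sorting or by isotonic regression, and then take positive parts. They give $\delta_{O+}$ and $\delta_{I+}$, respectively. We call a rule $\delta\to\delta_*$ *safe* if

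$$R(\delta_*,\Theta)\le R(\delta,\Theta)\quad\text{for every }\Theta\text{ and every bounded equivariant }\delta .$$

Boundedness only keeps the risks finite. All safety proofs below are conditional on $L$ and do not use it.

It is shown in [16] that the three rules are safe for normal errors and Frobenius loss, and that invariant priors then yield nonnegative, decreasing coefficients. The argument follows Sheena and Takemura [13] and extends Baranchik's result [3] for vectors. A positive-part result for elliptically contoured errors is given in [17]. Singular value shrinkage has since been studied under the operator and nuclear norms [8] and under the matrix quadratic loss $(\delta-\Theta)(\delta-\Theta)^t$ of [1]. Under the latter loss, $\delta^{EM}$ is minimax for $m\ge p+2$ [11], and $\delta^{ST}$ is minimax for $m\ge3p-1$ [10]. To our knowledge, no general positive-part theorem is available for these losses, and no converse to Tsukuma's theorem has been given.

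Singular values are positive and ordered in any model, so one might expect the rules to be safe whenever the problem is invariant and the errors are unimodal. The purpose of this paper is to determine when they actually are.

Section 2 keeps the Frobenius loss and varies the errors. Among invariant densities with finite variance, safety of any one of the rules is shown to characterize the spherical unimodal densities. For matrix-variate $t$ errors with finite variance, some admissible estimators reverse the signs of sample singular components.

Section 3 keeps normal errors and varies the loss. A correlation inequality for left and right singular vectors shows that the positive-part rule lowers the entire risk matrix. We then find all quadratic losses for which each rule is safe, and all invariant convex losses of polynomial growth for which the positive-part rule is safe. Note that an unsafe rule harms some equivariant estimator at some $\Theta$. It need not harm a given one, such as $\delta^{EM}$.

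## 2. Error distributions for which the rules are safe

### 2.1. Best equivariant coefficients for a large rank-one mean

In this section the loss is the Frobenius loss, and we assume the following.

**(A)** $Z$ has an invariant density $f$, and $E\|Z\|^2<\infty$.

We call $Z$ *spherical* if $f$ is almost everywhere a function of $\|Z\|$.

Put $a_j=u_j^t\Theta v_j$ and $\bar a_j=E_\Theta[a_j\mid L]$. The risk of (1.3) is

$$R(\delta,\Theta)=E\|\psi-\bar a\|^2+\|\Theta\|^2-E\|\bar a\|^2. \tag{2.1}$$

Thus the best equivariant estimator at $\Theta$, denoted by $\delta^\Theta$, has the bounded coefficients $\bar a_j$. These depend on $\Theta$ only through its singular values.

For an invariant prior with compact support, the posterior mean is equivariant. Its coefficients are therefore $E[a_j\mid L]=E[\bar a_j\mid L]$, computed under the joint law of $(\Theta,X)$. In particular, $\delta^\Theta$ is Bayes against the uniform prior on the orbit $\{P\Theta Q\}$.

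We let one singular value of $\Theta$ diverge, a device used for Wishart matrices in [15]. Partition the error as

$$Z=\begin{pmatrix}z&\eta^t\\ \xi&W\end{pmatrix},$$

where $z$ is a scalar, and let $W=\sum_{j=2}^p\tilde l_j\tilde u_j\tilde v_j^t$ be the singular value decomposition of $W$. For $j=2,\dots,p$, define

$$T=(z,\tilde l_2,\dots,\tilde l_p),\qquad b_j=(\tilde u_j^t\xi)(\tilde v_j^t\eta),\qquad c_j=E[b_j\mid T].$$

**Lemma 2.1.** *Assume (A) and let $X=\tau e_{11}+Z$. Then $E|\tau\bar a_j-c_j|\to0$ as $\tau\to\infty$, for $j=2,\dots,p$. The vector $(c_2,\dots,c_p)$ has the same distribution as its negative.*

**Proof.** Let $\mathcal U$ be the open set, of full measure, on which the $\tilde l_j$ are distinct and positive. Fix $Z\in\mathcal U$ and put $T_\tau=(l_1-\tau,l_2,\dots,l_p)$.

Weyl's inequality gives $l_j\le\|Z\|$ for $j\ge2$. Hence $l_1^2=\|X\|^2+O(1)=\tau^2+2\tau z+O(1)$, so $l_1-\tau\to z$. Also $u_1v_1^t\to e_{11}$. For $j\ge2$, the first coordinates of $X^tu_j=l_jv_j$ and $Xv_j=l_ju_j$ read

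$$\tau u_{1j}=l_jv_{1j}-(Z^tu_j)_1,\qquad \tau v_{1j}=l_ju_{1j}-(Zv_j)_1. \tag{2.2}$$

Both right-hand sides are bounded by $2\|Z\|$, so $u_{1j},v_{1j}\to0$. The remaining coordinates show that every subsequential limit of $(l_j,u_j,v_j)_{j\ge2}$ gives a singular value decomposition of $W$. This decomposition is unique up to the common signs. Since $\tau a_j=(\tau u_{1j})(\tau v_{1j})$, it follows from (2.2) that

$$T_\tau\to T,\qquad u_jv_j^t\to\begin{pmatrix}0&0\\0&\tilde u_j\tilde v_j^t\end{pmatrix},\qquad \tau a_j\to b_j,\qquad |\tau a_j|\le4\|Z\|^2. \tag{2.3}$$

The argument also applies along any $Z_\tau\to Z$, so the convergence is locally uniform on $\mathcal U$. The gradient of $l_j$ is $u_jv_j^t$. Therefore $T_\tau\to T$ locally in $C^1$, and the components of $T$ have orthonormal gradients.

We now use a standard fact (compare [6]): for integrable $h$, the image of $h(Z)\,dZ$ under $T_\tau$ converges in total variation to its image under $T$. To verify it, note that taking images does not increase total variation, so it is enough to treat continuous $h$ supported in a small ball of $\mathcal U$. On that ball, complete $T$ to a diffeomorphism by adjoining linear coordinates. For large $\tau$, the same coordinates complete $T_\tau$ to diffeomorphisms converging in $C^1$. The change-of-variables formula gives the assertion.

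Conditioning on $L$ is the same as conditioning on $T_\tau$, so

$$\tau\bar a_j-c_j=E[\tau a_j-b_j\mid T_\tau]+E[b_j-c_j\mid T_\tau]+\{E[c_j\mid T_\tau]-c_j\}.$$

The first term tends to zero in $L^1$ by (2.3). The $L^1$ norm of the second is the total variation of the image of $(b_j-c_j)f\,dZ$ under $T_\tau$. This tends to zero, because the image under $T$ is zero. The third term also tends to zero in $L^1$, as is seen by approximating $c_j$ with bounded continuous functions of $T$.

Finally, changing the sign of the first row of $Z$ changes the signs of $z$ and of every $b_j$, and leaves $W$ fixed. Hence each $c_j$ is odd in $z$, which proves the last statement. ∎

**Lemma 2.2.** *Under (A), $c_2=\dots=c_p=0$ almost surely if and only if $Z$ is spherical.*

**Proof.** If $Z$ is spherical, the transformation $\xi\to-\xi$ gives $c_j=0$.

Conversely, suppose that all $c_j$ vanish. Let $h(z,W)$ be bounded and measurable. The law of $(z,\xi,\eta,W)$ equals that of $(z,P\xi,Q\eta,PWQ^t)$ for orthogonal $P,Q$ of orders $p-1$ and $m-1$. Averaging over $P$ and $Q$ gives

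$$E[\xi_1\eta_1h(z,W)]=E[\xi^tH(z,W)\eta],\qquad H(z,W)=\iint P^te_{11}Q\;h(z,PWQ^t)\,dP\,dQ .$$

The function $H$ is equivariant in $W$. By (1.3), $H=\sum_jh_j(T)\tilde u_j\tilde v_j^t$ with bounded $h_j$. The expectation above therefore equals $\sum_jE[h_jc_j]=0$.

The characteristic function $\phi(S)=Ee^{\mathrm i\langle S,Z\rangle}$ is invariant and of class $C^2$. Taking $h=e^{\mathrm i\langle[s],Z\rangle}$, we obtain

$$\partial_{12}\partial_{21}\phi([s])=0\qquad(s\in\mathbb R^p). \tag{2.4}$$

Invariance under rotations of the first two rows, and of the first two columns, gives

$$\sum_k(s_{2k}\partial_{1k}\phi-s_{1k}\partial_{2k}\phi)=0,\qquad \sum_k(s_{k2}\partial_{k1}\phi-s_{k1}\partial_{k2}\phi)=0 .$$

Apply $\partial_{21}$ to both identities, put $S=[s]$ and use (2.4). The result is $\partial_{11}\phi=s_1\partial_{21}^2\phi$ and $\partial_{22}\phi=s_2\partial_{21}^2\phi$. Thus $s_2\partial_{11}\phi=s_1\partial_{22}\phi$.

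This means that $s\mapsto\phi([s])$ is invariant under rotations of the $(s_1,s_2)$-plane. It is also invariant under signed permutations, and together these transformations generate the orthogonal group. Hence $\phi(S)$ depends only on $\|S\|$, and $Z$ is spherical. ∎

### 2.2. Characterization of spherical unimodal errors

**Proposition 2.1.** *Assume (A) and use the Frobenius loss. The following are equivalent.*

1. *At least one of the three rules is safe.*
2. *All three rules are safe.*
3. *For every invariant prior with compact support, the Bayes estimator has nonnegative coefficients with marginal probability one.*
4. *$f(Z)=f_0(\|Z\|)$ almost everywhere, with $f_0$ nonincreasing.*

**Proof.** Assume (4). Here the argument is that of [13,16]. Given $L$, the density of $(U,V)$ is a nondecreasing function of $\sum_kl_ka_k$. For $j<r$, exchanging $(u_j,v_j)$ with $(u_r,v_r)$ reverses the sign of $a_j-a_r$ and subtracts $(l_j-l_r)(a_j-a_r)$ from this sum. Of two points so exchanged, the one with $a_j>a_r$ has at least as large a density. Hence $\bar a_j\ge\bar a_r$. In the same way, $v_p\to-v_p$ gives $\bar a_p\ge0$. This proves (3).

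Sorting $\psi$ does not increase $\|\psi-\bar a\|$, by the rearrangement inequality. Isotonic regression and taking positive parts do not increase it either, since they are projections onto convex sets containing $\bar a$. Thus (2) follows from (2.1), and (2) implies (1).

Now assume (1) or (3). Then

$$\bar a_j\ge0\quad\text{almost surely, for all }j\text{ and }\Theta. \tag{2.5}$$

Under (3), this holds because $\delta^\Theta$ is Bayes. Under (1), it holds because a failure of (2.5) would make each rule alter $\delta^\Theta$, strictly increasing its risk at $\Theta$.

By (2.5) and Lemma 2.1, each $c_j$ is both nonnegative and symmetrically distributed, and hence zero. Lemma 2.2 gives $f(Z)=f_0(\|Z\|)$.

It remains to prove monotonicity. Let $\chi\ge0$ be smooth with compact support in $(0,\infty)$. By (2.5),

$$E_\Theta[\chi(\|X\|)\langle X,\Theta\rangle]=E_\Theta\Big[\chi(\|X\|)\sum_jl_j\bar a_j\Big]\ge0 .$$

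Taking $\Theta=\varepsilon e_{ik}$ shows that $E[\chi(\|Z+\varepsilon e_{ik}\|)(z_{ik}+\varepsilon)]\ge0$ for $\varepsilon>0$. This expectation vanishes at $\varepsilon=0$, so its derivative there is nonnegative. Summing over $i,k$ yields $E[mp\,\chi(\|Z\|)+\|Z\|\chi'(\|Z\|)]\ge0$, that is,

$$\int_0^\infty\{r^{mp}\chi(r)\}'f_0(r)\,dr\ge0 .$$

The distributional derivative of $f_0$ is therefore nonpositive, which proves (4). ∎

Invariance and log-concavity together are thus insufficient. A density proportional to $\exp(-\|Z\|_*)$, where $\|\cdot\|_*$ is the nuclear norm, is a counterexample. The next result shows that the failure need not be confined to rare samples.

**Proposition 2.2.** *Let $Z$ have the matrix-variate $t$ density $f(Z)\propto|I_p+ZZ^t|^{-k}$, where $k=(\nu+m+p-1)/2$ and $\nu>2$. Let $\Theta=\tau e_{11}$. Then $\delta^\Theta$ is admissible under the Frobenius loss, and as $\tau\to\infty$,*

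$$\Pr{}_\Theta(\bar a_j<0)\to\tfrac12\quad(2\le j\le p),\qquad \Pr{}_\Theta(\bar a_j<\bar a_{j+1})\to\tfrac12\quad(2\le j<p).$$

**Proof.** Since $f>0$, the proper Bayes estimator $\delta^\Theta$ is unique almost everywhere, and so is admissible. By Lemma 2.1, it is enough to show that $c_j$ and $c_j-c_{j+1}$ are almost surely nonzero.

In $\begin{pmatrix}I&Z\\-Z^t&I\end{pmatrix}$, take the Schur complement of the block corresponding to $W$. This gives

$$|I_p+ZZ^t|=|I+WW^t|\,\{\rho+(z-\gamma)^2\},$$

where

$$\rho=\{1+\xi^t(I+WW^t)^{-1}\xi\}\{1+\eta^t(I+W^tW)^{-1}\eta\},\qquad \gamma=\xi^t(I+WW^t)^{-1}W\eta .$$

Fix $W$ with distinct positive singular values. Let $x$ and $y$ be the coordinates of $(I+WW^t)^{-1/2}\xi$ and $(I+W^tW)^{-1/2}\eta$ in singular bases of $W$. Then

$$\rho=(1+\|x\|^2)(1+\|y\|^2),\qquad\gamma=\sum_r\tilde l_rx_ry_r,\qquad b_j=(1+\tilde l_j^2)x_jy_j .$$

Up to a positive factor not depending on $j$, $c_j$ equals

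$$N_j(z)=\iint b_j\{\rho+(z-\gamma)^2\}^{-k}\,dx\,dy .$$

For $|\operatorname{Im}z|<1/2$, the expression in braces has real part at least $3\rho/4$. Thus $N_j$ is analytic in this strip. Moreover,

$$\int_{\mathbb R} zN_j(z)\,dz=C_1\iint b_j\gamma\,\rho^{1/2-k}\,dx\,dy=C_2\,\tilde l_j(1+\tilde l_j^2),$$

where $C_1,C_2>0$ do not depend on $j$. The terms of $\gamma$ with $r\ne j$ drop out by changes of sign. Fubini's theorem applies because $|b_j|$ and $|\gamma|$ are $O(\rho^{1/2})$ and $\rho^{3/2-k}$ is integrable.

Hence neither $N_j$ nor $N_j-N_{j+1}$ vanishes identically. Their zeros are isolated, and the result follows. ∎

By Lemma 2.1, these negative coefficients are of order $1/\tau$. They are frequent, but small when the mean is large.

## 3. Loss functions for which the rules are safe

### 3.1. Quadratic losses

From now on the errors are normal, unless stated otherwise. Let $\Theta=[\sigma]$ with $\sigma_1\ge\dots\ge\sigma_p\ge0$. Given $L$, the density of $(U,V)$ is proportional to $\exp(\sum_{k,r}\sigma_kl_ru_{kr}v_{kr})$. Define

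$$w_{ij}=E_\Theta[u_{ij}v_{ij}\mid L]\qquad(1\le i,j\le p),$$

which is continuous in $(\sigma,L)$. Then $\bar a_j=\sum_i\sigma_iw_{ij}$. Lemma 3.1 of [16] shows that this sum is nonnegative. The following lemma shows that each of its terms is. Its proof is given in Section 3.3.

**Lemma 3.1.** *For normal errors, $w_{ij}\ge0$ for all $i$, $j$, $\sigma$ and $L$.*

**Proposition 3.1.** *Let the errors be normal, and let $\delta$ be equivariant with finite Frobenius risk. Then, for every $\Theta$, the matrices*

$$E_\Theta[(\delta-\Theta)(\delta-\Theta)^t]-E_\Theta[(\delta_+-\Theta)(\delta_+-\Theta)^t]$$

*and*

$$E_\Theta[(\delta-\Theta)^t(\delta-\Theta)]-E_\Theta[(\delta_+-\Theta)^t(\delta_+-\Theta)]$$

*are positive semidefinite. They are positive definite unless $\delta=\delta_+$ almost everywhere.*

**Proof.** By equivariance, take $\Theta=[\sigma]$. The conditional law of $(U,V)$ is preserved by changing the sign of row $i\le p$ in both $U$ and $V$, or of a row $i>p$ in $V$. Hence $E[u_jv_j^t\mid L]=[w_{1j},\dots,w_{pj}]$.

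Put $n_j=\max(0,-\psi_j)$. Given $L$, the first difference equals

$$\sum_jn_j^2E[u_ju_j^t\mid L]+2\sum_jn_j\operatorname{diag}(\sigma_1w_{1j},\dots,\sigma_pw_{pj}). \tag{3.1}$$

The second sum is positive semidefinite by Lemma 3.1. Each $E[u_ju_j^t\mid L]$ is positive definite, since the conditional density is positive. For the second difference, replace $u_ju_j^t$ by $v_jv_j^t$ and pad the diagonal matrices with zeros. ∎

Combining this with the minimaxity results of [10,11] quoted in Section 1 gives the following.

**Corollary 3.1.** *Let the errors be normal and $m\ge p+2$. Under the matrix quadratic loss, $\delta^{EM}_+$ dominates $\delta^{EM}$ and is minimax. Also $\delta^{ST}_+$ dominates $\delta^{ST}$, and it is minimax if $m\ge3p-1$. In both cases the improvement is strict at every $\Theta$, for every nonzero linear combination of the rows.*

Spherical unimodality alone does not give Proposition 3.1. To see this, let $p=m=2$ and $\sigma=l=(2,1)$, and let $Z$ be uniform on $\{\|Z\|^2<10\}$. Given $L$, the pair $(U,V)$ is uniform on $\{\langle X,\Theta\rangle>0\}$. Put $x=u_{11}v_{11}$, $y=u_{12}v_{12}$ and $\epsilon=\det U\det V$. Then $u_{22}v_{22}=\epsilon x$, and $\langle X,\Theta\rangle$ equals $5x+4y$ if $\epsilon=1$ and $3x$ if $\epsilon=-1$. Hence $w_{22}$ is a positive multiple of

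$$\int_{\{5x+4y>0\}}x\,dU\,dV-\int_{\{x>0\}}x\,dU\,dV<0 .$$

By (3.1) and continuity, removing a small negative $\psi_2$ near this $L$ increases the risk of the second row. So Lemma 3.1 cannot follow from a reflection argument that uses only monotonicity of the density.

Next consider the general quadratic loss

$$\langle\delta-\Theta,\mathcal Q(\delta-\Theta)\rangle, \tag{3.2}$$

where $\mathcal Q$ is a self-adjoint positive semidefinite operator on $\mathbb R^{p\times m}$.

**Proposition 3.2.** *Let the errors be normal and the loss be (3.2).*

(i) *The positive-part rule is safe if and only if $\mathcal Q(Y)=AY+YB$ for some positive semidefinite matrices $A$ and $B$.*

(ii) *Each order-preserving rule is safe if and only if $\mathcal Q$ is a multiple of the identity.*

**Proof.** Sufficiency follows from Propositions 3.1 and 2.1.

For necessity we use the following observation. Let $F(U,V)$ be continuous and unaffected by the common signs of the pairs $(u_j,v_j)$. If $\int F\,dU\,dV=0$ and $E_\Theta F\ge0$ for all $\Theta$, then $F\equiv0$. Indeed, the continuous nonnegative function $(P,Q)\mapsto E_{P\Theta Q}F$ has average zero. Thus $E_\Theta F=0$ for all $\Theta$, and the normal family is complete.

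Suppose that one of the three rules is safe. Each of them maps the constant vector $\psi=(t,0,\dots,0,-1)$, $t>0$, to $(t,0,\dots,0)$. The reduction in risk is $2tE_\Theta F+O(1)$ as $t\to\infty$, where $F=-\langle u_1v_1^t,\mathcal Q(u_pv_p^t)\rangle$. This $F$ is odd in $u_1$, so the observation applies. Therefore

$$\langle uv^t,\mathcal Q(u'v'^t)\rangle=0\qquad\text{whenever }u\perp u'\text{ and }v\perp v'. \tag{3.3}$$

Regard $\mathcal Q$ as an element of $\mathbb R^{p\times p}\otimes\mathbb R^{m\times m}$. The matrices $uu'^t$ with $u\perp u'$ span the traceless matrices. So (3.3) says that $\mathcal Q$ is orthogonal to every tensor product of two traceless matrices. Hence $\mathcal Q=A\otimes I+I\otimes B$.

Since $\mathcal Q$ is self-adjoint, $A$ and $B$ may be taken symmetric. The sum of their smallest eigenvalues is nonnegative, so moving a multiple of the identity from one to the other makes both positive semidefinite. This proves (i).

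For (ii), take $\psi=(t-1,t+1,0,\dots,0)$ with $t>1$. Sorting gives $(t+1,t-1,0,\dots,0)$, and isotonic regression gives $(t,t,0,\dots,0)$. By (3.3), the reductions in risk are $4tE_\Theta F+O(1)$ and $2tE_\Theta F+O(1)$, where now

$$F=u_2^tAu_2+v_2^tBv_2-u_1^tAu_1-v_1^tBv_1 .$$

The observation again gives $F\equiv0$. Exchanging $v_1$ with $v_2$ shows that the terms in $A$ and the terms in $B$ vanish separately. Thus $A$ and $B$ are scalar matrices. ∎

For example, the positive-part rule is safe for the squared error of any one row or column, but not for that of a single entry. The order-preserving rules are not safe even for one row.

### 3.2. Orthogonally invariant losses

The quadratic losses in Proposition 3.2(i) are in general not invariant. Within the invariant convex losses of polynomial growth, nothing beyond the Frobenius norm is possible.

**Proposition 3.3.** *Let the errors be normal and the loss be $\ell(\delta-\Theta)$. Assume that $\ell$ is convex and invariant, and that $0\le\ell(Y)\le C(1+\|Y\|)^q$ for some $C$ and $q$. Then the positive-part rule is safe if and only if $\ell(Y)$ is a function of $\|Y\|$.*

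The proof is given in the next subsection.

**Corollary 3.2.** *Let the errors be normal, and let the loss be an invariant norm of $\delta-\Theta$ raised to a power $q\ge1$. The positive-part rule is safe if and only if the norm is a multiple of the Frobenius norm. In particular, it is not safe for the operator norm or the nuclear norm.*

### 3.3. Proofs

**Proof of Lemma 3.1.** If $m=p$, the measures $dU$ and $dV$ coincide, and a duplication argument in the manner of Ginibre [9] applies. Expanding the exponential shows that $w_{ij}$ is a positive multiple of

$$\sum_{(n_{kr})}\ \prod_{k,r}\frac{(\sigma_kl_r)^{n_{kr}}}{n_{kr}!}\Big(\int u_{ij}\prod_{k,r}u_{kr}^{n_{kr}}\,dU\Big)^2\ge0 .$$

Now let $m>p$. We show that the heat equation preserves nonnegativity of the coefficients in (1.3). The computation is an analytic form of the singular vector dynamics of Bru [5]. Maximum principles for such dynamics were used by Bourgade and Yau [4]. Products of left and right overlaps were studied in a large-dimensional limit by Attal and Allez [2].

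*Step 1: the Laplacian of an equivariant map.* Let $\Omega$ be the set of matrices with distinct positive singular values. A smooth equivariant map $G$ can be written on $\Omega$ as $\sum_jg_ju_jv_j^t$, with smooth invariant functions $g_j$. With $\Delta$ acting entrywise, we claim that

$$u_j^t(\Delta G)v_j-\Delta g_j=\sum_{r\ne j}\Big\{\frac{g_r-g_j}{(l_j-l_r)^2}-\frac{g_r+g_j}{(l_j+l_r)^2}\Big\}-\frac{m-p}{l_j^2}\,g_j . \tag{3.4}$$

It is enough to check this at $[l]$. There the left-hand side is $\Delta F$, where $F=G_{jj}-g_j$ vanishes on nearby diagonal matrices.

Let $R_{kr}(s)$ be the rotation through the angle $s$ in the $(k,r)$-plane, of order $p$ or $m$ as needed. Consider the curves

$$Y(s)=R_{kr}(s)[l]R_{kr}(\pm s)^t\quad(k<r\le p),\qquad Y(s)=[l]R_{kr}(s)^t\quad(k\le p<r).$$

Up to sign, their velocities at $s=0$ are $(l_k\mp l_r)(e_{kr}\pm e_{rk})$ and $l_ke_{kr}$. These form an orthogonal basis of the matrices with zero diagonal. The accelerations at $s=0$ are diagonal, and the derivatives of $F$ in diagonal directions vanish. Hence $\Delta F([l])$ is the sum, over these curves, of

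$$\|Y'(0)\|^{-2}\,\frac{d^2}{ds^2}F(Y(s))\Big|_{s=0}.$$

Along each curve $g_j$ is constant. For the plane with indices $j$ and $r$, the entry $G_{jj}$ equals $g_j\cos^2s\pm g_r\sin^2s$ if $r\le p$, and $g_j\cos s$ if $r>p$. For planes not involving $j$ it is constant. This gives (3.4).

*Step 2: a barrier.* By (1.2), the Laplacian acts on invariant functions as $J^{-1}\sum_j\partial_jJ\partial_j$, where $\partial_j=\partial/\partial l_j$. Thus $\Delta\log J=J^{-1}\sum_j\partial_j^2J$.

Put $D=\prod_{j<r}(l_j^2-l_r^2)$. Both $\sum_j\partial_j^2D$ and $\sum_jl_j^{-1}\partial_jD$ are antisymmetric polynomials in the $l_j^2$ of lower degree than $D$, so both vanish. Therefore

$$\Delta\log J=(m-p)(m-p-1)\sum_jl_j^{-2}\ge0 .$$

Choose $C$ so that

$$h(t,Y)=\|Y\|^2-\log J+(mp+1)t+C$$

is nonnegative on $[0,1]\times\Omega$. Then $(\partial_t-\frac12\Delta)h\ge1$, and $h\to\infty$ as $Y$ leaves the compact subsets of $\Omega$.

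*Step 3: the maximum principle.* Let $\delta$ be of the form (1.3), with continuous nonnegative coefficients having compact support in $\{l_1>\dots>l_p>0\}$. The map $G(t,Y)=E\,\delta(Y+\sqrt t\,Z)$ is bounded, continuous and equivariant. For $t>0$ it is smooth and solves $\partial_tG=\frac12\Delta G$. Let $g_j(t,Y)$ be its coefficients.

Fix $\varepsilon>0$, and suppose that some $g_j+\varepsilon h$ takes a negative value on $[0,1]\times\Omega$. By Step 2, the minimum over $(j,t,Y)$ is attained. At that point $t>0$, $g_j<0$, $g_r\ge g_j$ for all $r$, and

$$(\partial_t-\tfrac12\Delta)(g_j+\varepsilon h)\le0 . \tag{3.5}$$

At the same point, each expression in braces in (3.4) is at least $-2g_j/(l_j+l_r)^2>0$, and the last term of (3.4) is positive. Hence $(\partial_t-\frac12\Delta)g_j>0$. Together with Step 2, this contradicts (3.5). Letting $\varepsilon\to0$, we conclude that every $g_j$ is nonnegative.

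Finally, take $\delta=\chi(L)u_jv_j^t$ with $\chi\ge0$ as above. For $[\sigma]\in\Omega$,

$$0\le g_i(1,[\sigma])=E_{[\sigma]}[\chi(L)w_{ij}].$$

Since $\chi$ is arbitrary and $w_{ij}$ is continuous in $(\sigma,L)$, the lemma follows. ∎

**Proof of Proposition 3.3.** For a fixed vector $\psi$, let

$$r(\psi)=\frac{\int\ell\big(\sum_j\psi_ju_jv_j^t-\Theta\big)\,e^{\sum_jl_ja_j}\,dU\,dV}{\int e^{\sum_jl_ja_j}\,dU\,dV}$$

be the conditional risk given $L$. It is continuous in $(\psi,\Theta,l)$ and convex in $\psi$. Write $\psi^+$ for the vector of positive parts. Safety is equivalent to

$$r(\psi^+)\le r(\psi)\quad\text{for all }\psi,\ \Theta\text{ and }l_1\ge\dots\ge l_p\ge0. \tag{3.6}$$

For the nontrivial direction, use estimators whose coefficients equal $\psi$ on a small ball of values of $l$ and vanish elsewhere, and then use continuity.

*Sufficiency.* Let $\ell(Y)=h(\|Y\|^2)$. Convexity implies that $h$ is nondecreasing. Vary only $\psi_j$, and let $c>0$. At $\psi_j=\pm c$ the squared error is $M\mp2ca_j$, where $M$ is unchanged by $v_j\to-v_j$. Thus $r(-c)-r(c)$ is a positive multiple of

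$$\int\{h(M+2ca_j)-h(M-2ca_j)\}\sinh(l_ja_j)\,e^{\sum_{k\ne j}l_ka_k}\,dU\,dV\ge0 .$$

Convexity now gives $r(0)\le r(-c)$. Treating the negative coordinates one at a time proves (3.6).

*Necessity, step 1: a limiting problem.* Take $\Theta=\tau e_{11}$. Complete $V$ at random to an orthogonal matrix, and let $x$ and $y$ be the first rows of $U$ and of this matrix, written as columns. By invariance,

$$r(\psi)=E\,\ell([\psi]-\tau xy^t),$$

where $(x,y)$ has density proportional to $\exp(\tau\sum_jl_jx_jy_j)$ on the product of the unit spheres.

Fix $\kappa>0$, put $l=(n+\kappa\tau,n,0,\dots,0)$, and let $n\to\infty$. The factor $\exp\{\tau n(x_1y_1+x_2y_2)\}$ concentrates the law on the circle where both $x$ and $y$ have coordinates $(\cos\varphi,\sin\varphi,0,\dots)$. By rotational symmetry, this factor alone gives the uniform law on the circle. The remaining factor $\exp(\kappa\tau^2x_1y_1)$ then gives $\varphi$ a limiting density proportional to $\exp(-\kappa\tau^2\sin^2\varphi)$. We may restrict to $|\varphi|<\pi/2$.

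Next put $\psi=(\tau+d_1,d_2,\dots,d_p)$ and $\varphi=-b/\tau$, and let $\tau\to\infty$. Then

$$[\psi]-\tau xy^t\to[d]+b(e_{12}+e_{21}).$$

The norm of the left-hand side is at most $\|d\|+2|b|$, and the weight is at most $\exp(-4\kappa b^2/\pi^2)$. By dominated convergence, (3.6) passes to the function

$$H_\kappa(d)=\int_{\mathbb R}\ell\big([d]+b(e_{12}+e_{21})\big)e^{-\kappa b^2}\,db .$$

Since $\tau+d_1>0$ for large $\tau$, we obtain

$$H_\kappa(d_1,0,d_3,\dots,d_p)\le H_\kappa(d_1,d_2,d_3,\dots,d_p) \tag{3.7}$$

for $d_2<0$, for $d_3,\dots,d_p\ge0$, and for $d_1$ *of either sign*. Changing the signs of the first two rows shows that $H_\kappa$ is unchanged by $(d_1,d_2)\to(-d_1,-d_2)$. Hence (3.7) holds for every real $d_2$.

*Necessity, step 2: a differential equation.* Put

$$Y=[d_1,0,d_3,\dots,d_p]+b(e_{12}+e_{21}),\qquad b>0 .$$

Its leading $2\times2$ block has eigenvalues $s_1>0>-s_2$, where $d_1=s_1-s_2$ and $b^2=s_1s_2$. The map $(d_1,b)\mapsto(s_1,s_2)$ is a diffeomorphism onto $(0,\infty)^2$.

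The convex function $\ell$ is differentiable outside an invariant null set. By (1.2), this set corresponds to a null set of singular values. So $\ell$ is differentiable at $Y$ for almost all $(d_1,b,d_3,\dots,d_p)$. Convexity and the growth bound also give a polynomial bound on the local Lipschitz constants of $\ell$.

For almost all $(d_1,d_3,\dots,d_p)$ with $d_3,\dots,d_p>0$, we may therefore differentiate (3.7) at its minimum $d_2=0$. The integrand is even in $b$, so

$$\int_0^\infty\partial_{22}\ell(Y)\,e^{-\kappa b^2}\,db=0\qquad\text{for all }\kappa>0 .$$

Uniqueness of the Laplace transform gives $\partial_{22}\ell(Y)=0$ almost everywhere.

Let $\lambda(s)=\ell([s])$, and let $\lambda_1,\lambda_2$ be its first two partial derivatives at $(s_1,s_2,d_3,\dots,d_p)$. Let $\omega$ be the angle of a rotation diagonalizing the leading block of $Y$. The gradient of $\ell$ is equivariant, so

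$$0=Y_{22}=s_1\sin^2\omega-s_2\cos^2\omega,\qquad 0=\partial_{22}\ell(Y)=\lambda_1\sin^2\omega-\lambda_2\cos^2\omega .$$

Hence $s_2\lambda_1=s_1\lambda_2$ almost everywhere on the positive orthant. Since $\lambda$ is even in each coordinate, this holds almost everywhere on $\mathbb R^p$.

As $\lambda$ is locally Lipschitz, it is invariant under rotations of the $(s_1,s_2)$-plane. It is also invariant under signed permutations, and so depends only on $\|s\|$. Thus $\ell(Y)$ depends only on $\|Y\|$. ∎
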